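\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}
\title{\bf The Blume-Emery-Griffiths neural network in external fields:
rewinding and the limits of reduced dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parallel dynamics of the fully connected Blume-Emery-Griffiths network is
considered in the thermodynamic limit, with uniform time-dependent external
fields. For every positive loading and temperature, and for sufficiently
sparse patterns, a sequence of thresholds is constructed under which the
network records its successive states. A single threshold pulse then restores
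any one of them. Two sharp limitations follow in this regime. First, the
signal-to-noise analysis, which is exact for three time steps, can predict an
overlap near $0$ at the fourth when the true overlap is near $1$. Every
truncation of the response function fails in the same way at its first inexact
step. Second, any description at time $t$ by fewer than $2t$ order parameters,
continuous in the fields, has a worst-case error of almost $1/2$ three steps
later, whereas $2t$ parameters suffice. For exact descriptions the bound $2t$
holds at all times, for all but countably many pattern activities. Analogues
are obtained for patterns of any fixed activity, using a sparse cue at low
temperature. Without external fields, the error at the fourth step is shown to
exceed $1/2$ for sparse patterns at large loading.
\end{abstract}

\section{Introduction}

Boll\'e, Busquets Blanco, Shim and Verbeiren \cite{BBSV} solved the parallel
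dynamics of the fully connected Blume-Emery-Griffiths (BEG) network at
arbitrary temperature in two ways: by a signal-to-noise analysis (SNA)
extending \cite{BBS}, and by the generating functional approach (GFA). They
showed that the two agree for three time steps and gave numerical evidence of
slight differences afterwards. They also remarked that feedback from all
earlier times stands in the way of a closed-form solution. This raises two
questions. Does the SNA, or an extension with a longer memory, remain
approximately correct beyond the steps where it is exact? And is a growing
number of order parameters really necessary?

For the Little-Hopfield model the SNA was later identified as a short-memory
approximation of the GFA \cite{BBV}. The missing term at the fourth step was
found there, with a numerical effect of at most a few percent in the examples
given. That exact solutions acquire new order parameters at each step has been
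known since \cite{GDM}. Approximate closures were proposed in \cite{AM,O}, and
closed recursions exist for the asymmetrically diluted and the layered BEG
networks \cite{DK,BET}. We know of no published proof that a description of
bounded dimension is impossible for the fully connected network.

We answer both questions in the worst case over the two uniform external
fields that appear in the GFA of \cite{BBSV}. Fix any positive loading and
temperature, start in a stored pattern, and let the pattern activity tend to
zero. The approximation that keeps $n\geq2$ steps of the response is exact up
to time $n+1$, and at time $n+2$ its error in the overlap can tend to $1$
(Theorem~\ref{th:depth}). The case $n=2$ is the SNA. Moreover, the number of
continuous order parameters needed at time $t$ is exactly $2t$, for any fixed
tolerance below $1/2$ (Theorem~\ref{th:dim}). This is the number of field
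values applied so far, so the history admits no compression. For exact
descriptions the same number is needed at all but countably many activities
(Theorem~\ref{th:exact}). We also give versions for patterns of any fixed
activity, including uniform patterns, and an example at large loading that
uses no external fields (Theorem~\ref{th:free}).

The bounds with external fields come from one effect. If the neural activity
is made to grow very quickly, feedback gives each neuron a large local field
whose size tells when that neuron first fired. A threshold placed between two
of these sizes returns the network to the corresponding earlier state
(Theorem~\ref{th:rewind}). The one-step version is familiar: a sparse input of
a random threshold layer can be recovered by applying the transposed matrix
and thresholding \cite{PV,ABGM}. Here a single recurrent Hebbian network does
this for all earlier times at once. The use of the Borsuk-Ulam theorem to
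bound a number of continuous parameters is borrowed from approximation theory
\cite{DHM}.

Section~2 recalls the model and its effective dynamics. Section~3 contains the
construction. It is applied to the SNA in Section~4 and to general
descriptions in Section~5. Section~6 discusses the scope of the results. The
example without fields and the proof of the thermodynamic limit are in the
Appendices.

\section{The BEG model}

\subsection{The network}

The neurons $\sigma_1,\dots,\sigma_N$ take values in $\{-1,0,1\}$. There are
$p$ patterns, with $p/N\to\alpha>0$. Their entries $\xi_i^\mu$ are
independent, equal to $\pm1$ with probability $a/2$ each and to $0$ with
probability $b=1-a$. With $\eta_i^\mu=((\xi_i^\mu)^2-a)/(ab)$, the local
fields are
\[
h_i(t)=\frac1{a^2N}\sum_{j\neq i}\sum_\mu\xi_i^\mu\xi_j^\mu\sigma_j(t),\qquad
\theta_i(t)=\frac1N\sum_{j\neq i}\sum_\mu\eta_i^\mu\eta_j^\mu\sigma_j^2(t).
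\]
All neurons are updated in parallel at temperature $T>0$. The value
$\sigma_i(t+1)=\nu$ has probability proportional to
\[
\exp\big\{[\nu(h_i(t)+\gamma_h(t))+\nu^2(\theta_i(t)+\gamma_\theta(t))]/T\big\},
\]
where $\gamma_h,\gamma_\theta$ are the external fields. The pairs
$(\xi_i^1,\sigma_i(0))$ are i.i.d.\ and independent of the other patterns. We
write $\xi$ for $\xi^1$.

It is convenient to put $H_1=ah$, $H_2=ab\,\theta$ and
\begin{equation}
U_\pm=\pm H_1+H_2/b,\qquad \Gamma_\pm=-a(\gamma_\theta\pm\gamma_h),\qquad
U_0=\Gamma_0=0 .
\end{equation}
The new state is then the $\nu$ that maximizes
\begin{equation}\label{update}
U_\nu(t)-\Gamma_\nu(t)+aT\psi_\nu(t),
\end{equation}
where the thermal fields $\psi_\nu(t)$ are independent standard Gumbel
variables. When $\gamma_h=0$ we call $\Gamma=\Gamma_+=\Gamma_-$ a
\emph{threshold}.

\subsection{The effective dynamics}

In these variables the GFA of \cite{BBSV} is the following process for one
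neuron. The pair $(\xi,\sigma(0))$ has the given initial law, the update is
(\ref{update}), and for $k=1,2$
\begin{equation}\label{field}
H_k(t)=V_k(t)+Z_k(t)+\alpha\sum_{s<t}B_k(t,s)\,\sigma^k(s),\qquad
B_k=(I-G_k)^{-1}.
\end{equation}
The signal terms are $V_1=\xi m$ and $V_2=(\xi^2-a)l$, and the order
parameters are
\[
m(t)=\frac{\E[\xi\sigma(t)]}a,\qquad
l(t)=\frac{\E[(\xi^2-a)\sigma^2(t)]}{ab},\qquad q(t)=\E[\sigma^2(t)].
\]
The noises $Z_1,Z_2$ are centred Gaussian processes, independent of each
other, of $(\xi,\sigma(0))$ and of the thermal fields. Their covariance
matrices are
\begin{equation}\label{cov}
\alpha B_kC_kB_k^\top,\qquad C_k(t,s)=\E[\sigma^k(t)\sigma^k(s)].
\end{equation}
For a function $\varphi$ of the path, let $G_k[\varphi](s)$ be the derivative
of $\E\varphi$ with respect to a constant added to $H_k(s)$, with all order
parameters held fixed. The response function is
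$G_k(t,s)=G_k[\sigma^k(t)](s)$. We write $\chi_k(t)=G_k(t+1,t)$ for the
susceptibility and $r_k(t)$ for the standard deviation of $Z_k(t)$.

\begin{proposition}\label{pr:limit}
Fix $a,\alpha,T,t$, the initial law and the external fields. As $N\to\infty$,
the empirical distribution of $(\xi_i,\sigma_i(0),\dots,\sigma_i(t))$
converges in probability to the law of $(\xi,\sigma(0),\dots,\sigma(t))$ in
the effective process.
\end{proposition}

This is proved in Appendix~B by standard methods. All other limits below are
taken after $N\to\infty$.

The \emph{approximation of depth $n$} is the same process, with $G_k(t,s)$
replaced by $0$ for $t-s>n$ in the definition of $B_k$. Its order parameters
carry a hat. It gives the exact law of the path up to time $n+1$. For $n=1$,
\[
H_k(t+1)=V_k(t+1)+\chi_k(t)\{H_k(t)-V_k(t)+\alpha\sigma^k(t)\}
+\sqrt\alpha\,W_k(t+1),
\]
where $W_k$ is Gaussian with covariance $C_k$. This is the SNA recursion of
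\cite{BBSV}; compare \cite{BBV}. Since $H_k(t-1)$ does not contain
$\sigma(t-1)$, we have $G_k(t,t-2)=0$. Depths $1$ and $2$ therefore coincide,
which is why the SNA is exact for three steps.

\begin{lemma}\label{le:resp}
Let $\varphi$ be a function of $\sigma(0),\dots,\sigma(t)$ with
$|\varphi|\leq1$. In the GFA and in each of its truncations:
\begin{enumerate}
\item[(a)] $|G_k[\varphi](s)|\leq2\,\E|\varphi|/(abT)$, and
$G_k[\varphi](s)=0$ for $s\geq t$;
\item[(b)] $|G_k[\varphi](s)|\leq2\chi_1(s)/b$ and
$0<\chi_2(s)\leq\chi_1(s)/b$;
\item[(c)] $\E[\varphi Z_k(u)]=\sum_sG_k[\varphi](s)\,\E[Z_k(s)Z_k(u)]$ for
every $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\xi$, $\sigma(0)$ and the noises, the probability of a path is a
product of transition probabilities. Differentiating it gives
\[
G_k[\varphi](s)=\E[\varphi\,\ell_k],\qquad
\ell_k=\frac{\sigma^k(s+1)-\E[\sigma^k(s+1)\mid H(s)]}{aTb^{k-1}},
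\]
which proves (a). Let $x,x'$ be independent samples of $\sigma(s+1)$ given
$H(s)$. Then $\chi_k(s)=\E(x^k-x'^k)^2/(2aTb^{k-1})$ and
$\E|\ell_k|\leq\E|x^k-x'^k|/(aTb^{k-1})$. Part (b) follows from
$|x^k-x'^k|\leq(x^k-x'^k)^2\leq(x-x')^2$. Part (c) is Gaussian integration by
parts.
\end{proof}

\section{Rewinding the dynamics}

Fix $\alpha>0$ and $n\geq2$. We treat two limits, each with a small parameter
$\eps\to0$.
\begin{enumerate}
\item[(A)] \emph{Sparse patterns.} The temperature $T>0$ is fixed, $a=\eps$,
and $\sigma(0)=\xi$.
\item[(B)] \emph{Patterns of fixed activity.} The activity $a\in(0,1)$ is
fixed and $T=\eps$. The cue $\sigma(0)$ is $\xi$ diluted to activity $\eps$:
each entry is kept with probability $\eps/a$ and is otherwise set to $0$.
\end{enumerate}
In both cases $q(0)=\eps$, and $aT$ is a constant multiple of $\eps$. The
signal terms are bounded by $1$, and they are $O(\eps+q(t))$ on the event
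$\{\sigma(0)=0\}$.

\begin{theorem}\label{th:rewind}
In either limit there are thresholds $\Gamma(0),\dots,\Gamma(n-1)$ with the
following properties. The activities satisfy $q(j-1)=o(q(j))$ for
$1\leq j\leq n$. For each $0\leq j<n$ there is a threshold $\Gamma(n)$ for
which
\[
\Pb\big(\sigma(n+1)\neq\sigma(j)\big)=o(q(j)).
\]
\end{theorem}

We write $x\lesssim y$ if $|x|\leq(\log1/\eps)^Cy$ for some $C$, and $x\ll y$
if $|x|\leq\eps^cy$ for some $c>0$. For positive quantities, $x\simeq y$ means
$x\lesssim y$ and $y\lesssim x$. A quantity is \emph{negligible} if it is
$O(\eps^K)$ for every $K$, and an event is negligible if its probability is.
All estimates are uniform in the exponents $\kappa$ introduced below. Outside
a negligible event, the finitely many variables $Z_k(t)/r_k(t)$ and
$\psi_\nu(t)$ that we use are bounded by $\log^2(1/\eps)$. Estimates of random
variables are understood outside this event.

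\subsection{Recording scheme}

Put $\delta=4^{-n}/(6n)$ and choose exponents with
\begin{equation}\label{cube}
|\kappa_j^\pm-4^{-j}|\leq\delta\qquad(1\leq j<n).
\end{equation}
In limit (B) we always take $\kappa_j^+=\kappa_j^-$. Set $\kappa_0^\pm=1$,
$\kappa_n^\pm=0$ and
\[
\kappa_j=\min(\kappa_j^+,\kappa_j^-),\qquad q_j=\eps^{\kappa_j},\qquad
e_j=\tfrac12\kappa_j-\kappa_{j+1}.
\]
The $q_j$ are the target activities. By (\ref{cube}) they grow so quickly that
\begin{equation}\label{sep}
\sqrt{q_j}\ll\eps^{\kappa_{j+1}^\pm}\leq q_{j+1}\qquad(0\leq j<n).
\end{equation}
For $0\leq t<n$ we define the fields recursively by
\begin{equation}\label{write}
\Gamma_\pm(t)=w(t)L_\pm(t),\qquad w^2(t)=r_1^2(t)+\frac{r_2^2(t)}{b^2},\qquad
L_\pm(t)=\sqrt{2\kappa_{t+1}^\pm\log(1/\eps)}.
\end{equation}
These are deterministic numbers, and $\Gamma_\pm(n-1)=0$. Let $\tau$ be the
first time at which $\sigma(\tau)\neq0$.

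\begin{lemma}\label{le:write}
For $0\leq t\leq n$ and $k=1,2$:
\begin{enumerate}
\item[(a)] $q(t)\simeq q_t$ and $\Pb(\tau\leq t)\lesssim q_t$;
\item[(b)] $\chi_k(s)\simeq\eps^{-e_s}$ and
$B_k(t,s)=(1+o(1))\,\chi_k(s)\cdots\chi_k(t-1)$ for $s<t$;
\item[(c)] $r_k(t)\lesssim\sqrt{q_t}$, and $r_k^2(t)=(1+o(1))\,\alpha q(t)$ if
$t<n$.
\end{enumerate}
In limit (A), moreover, $\chi_2(n-1)/\chi_1(n-1)\to\sqrt2-1$.
\end{lemma}

\begin{proof}
The claims hold at $t=0$. Suppose that they hold up to some $t<n$. Put
$z_k=Z_k(t)/r_k(t)$. The noise in $U_\pm(t)/w(t)$ is the standard normal
variable
\[
y_\pm=\pm\rho_1z_1+\rho_2z_2,\qquad\rho_1^2+\rho_2^2=1,\qquad
\rho_2^{-2}=1+b^2+o(1),
\]
with $\rho_1,\rho_2>0$. Let $\sigma^\circ$ be the state selected by the three
scores $y_+-L_+$, $0$ and $y_--L_-$.

On $\{\tau>t\}$ the feedback in (\ref{field}) vanishes, and the signal and
thermal fields, divided by $w(t)$, are $\lesssim\sqrt{q_t}$. The differences
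between the three scores are Gaussian with variances bounded below. Hence
\begin{equation}\label{close}
\Pb\big(\tau\leq t\ \text{ or }\ \sigma(t+1)\neq\sigma^\circ\big)
\lesssim\sqrt{q_t}.
\end{equation}

Let $J$ be a non-empty subset of $\{+1,-1\}$. Let $\varphi$ be any function of
$\sigma(0),\dots,\sigma(t+1)$ such that
\begin{equation}\label{phi}
|\varphi|\leq1,\qquad
\varphi=\sigma^k(t+1)\,{\bf1}[\sigma(t+1)\in J]\quad\text{on }\{\tau>t\}.
\end{equation}
Apply Lemma~\ref{le:resp}(c) with $u=t$ and divide by $r_k(t)$. By
Lemma~\ref{le:resp}(b), the term with index $s<t$ is
$\lesssim\chi_1(s)r_k(s)\lesssim q_{s+1}\leq q_t$. With (\ref{close}) this
gives
\begin{equation}\label{stein}
r_k(t)\,G_k[\varphi](t)-\E\big[z_k(\sigma^\circ)^k;\ \sigma^\circ\in J\big]
\lesssim\sqrt{q_t}.
\end{equation}

Suppose first that $t+1<n$. For $\nu=\pm1$,
\[
\Pb(y_\nu>L_\nu)\simeq\eps^{\kappa_{t+1}^\nu},\qquad
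\E[z_k\nu^k;\ y_\nu>L_\nu]=\frac{\rho_k}{\sqrt{2\pi}}\,\eps^{\kappa_{t+1}^\nu}.
\]
If both $y_+>L_+$ and $y_->L_-$, then $\rho_2z_2>\min(L_+,L_-)$. This has
probability at most $q_{t+1}^{1/\rho_2^2}$, which is
$\ll\eps^{\kappa_{t+1}^\pm}$ in both limits. So (\ref{sep}), (\ref{close}) and
(\ref{stein}) give $q(t+1)\simeq q_{t+1}$ and
\begin{equation}\label{partial}
G_k[\varphi](t)\simeq q_t^{-1/2}\max_{\nu\in J}\eps^{\kappa_{t+1}^\nu}.
\end{equation}
In particular $\chi_k(t)\simeq\eps^{-e_t}$.

If $t+1=n$, then $\sigma^\circ=\sgn(z_1){\bf1}[\rho_1|z_1|+\rho_2z_2>0]$, which
is non-zero with probability at least $1/2$. Integration in polar coordinates
gives
\[
\E[z_1\sigma^\circ]=\frac{1+\rho_1}{\sqrt{2\pi}},\qquad
\E[z_2(\sigma^\circ)^2]=\frac{\rho_2}{\sqrt{2\pi}}.
\]
Again $q(t+1)\simeq q_{t+1}$ and $\chi_k(t)\simeq\eps^{-e_t}$. In limit (A)
both $\rho_k$ tend to $1/\sqrt2$, which gives the last assertion of the lemma.
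A union bound completes (a).

Next, $B_k(t+1,s)$ is the sum of $\prod_iG_k(s_{i+1},s_i)$ over all increasing
chains from $s$ to $t+1$. By Lemma~\ref{le:resp}(b) each factor is
$\lesssim\eps^{-e_{s_i}}$. A chain that skips a time $u$ therefore loses the
factor $\eps^{-e_u}\gg1$ in comparison with the full chain. This proves (b).

Finally, by (\ref{cov}), $r_k(t+1)/\sqrt\alpha$ differs from $\sqrt{q(t+1)}$
by at most
\[
\sum_{s\leq t}B_k(t+1,s)\sqrt{q(s)}\lesssim
\sum_{s\leq t}q_{t+1}\sqrt{q_{s+1}\cdots q_t}\lesssim q_{t+1}.
\]
This proves (c).
\end{proof}

\subsection{Recall of an earlier state}

Put $E_s=e_s+\dots+e_{n-1}$ and $E_n=0$, so that $B_k(n,s)\simeq\eps^{-E_s}$.
A bar denotes a value at the centre $\kappa_j^\pm=4^{-j}$ of the cube
(\ref{cube}). Then
\begin{equation}\label{gaps}
\bar E_s-\bar E_{s+1}\geq2\cdot4^{-n},\qquad|E_s-\bar E_s|\leq4^{-n-1}.
\end{equation}
Choose a time $0\leq j<n$ and a non-empty set of signs $J$. In limit (B), or
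if $j=0$, we require $J=\{+1,-1\}$. Let $j_\nu=j$ for $\nu\in J$ and
$j_\nu=j-1$ otherwise. At time $n$ apply the pulse
\begin{equation}\label{pulse}
\Gamma_\nu(n)=\eps^{-(\bar E_{j_\nu}+\bar E_{j_\nu+1})/2}.
\end{equation}
It does not depend on $\kappa$.

\begin{lemma}\label{le:recall}
Outside a negligible event, $\sigma(n+1)$ equals
\[
\sigma^*=\begin{cases}
\sigma(\tau)&\text{if $\tau<j$, or if $\tau=j$ and $\sigma(j)\in J$,}\\
0&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
If $\tau\geq n$, then $U_\pm(n)\lesssim1\ll\Gamma_\pm(n)$, and the neuron is
silenced. If $\tau<n$, put $\nu=\sigma(\tau)$. The term $s=\tau$ dominates
(\ref{field}), so
\[
H_k(n)=\alpha B_k(n,\tau)\,(\nu^k+o(1)),\qquad
U_\nu\simeq U_\nu-U_{-\nu}\simeq\eps^{-E_\tau}.
\]
When $\Gamma_+=\Gamma_-$ this excludes the state $-\nu$. Unequal pulses occur
only in limit (A). There, Lemma~\ref{le:resp}(b) and Lemma~\ref{le:write} give
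$B_2(n,\tau)/b\leq(\sqrt2-1+o(1))B_1(n,\tau)$. Hence $U_{-\nu}<0$, and $-\nu$
is again excluded. By (\ref{gaps}), $U_\nu\gg\Gamma_\nu$ if $\tau\leq j_\nu$,
and $U_\nu\ll\Gamma_\nu$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rewind}]
Take the centre of the cube and $J=\{+1,-1\}$. The state $\sigma^*$ can differ
from $\sigma(j)$ only if $\tau<j$. This is impossible for $j=0$, and otherwise
has probability $\lesssim q_{j-1}\ll q(j)$.
\end{proof}

\subsection{Read-out}

The restored state still carries its own past. A second pulse makes this
visible. For $j\geq1$ define
\begin{equation}\label{lambda}
\lambda_j^\nu=e_0+\dots+e_{j-2}+\tfrac12\kappa_{j-1}-\kappa_j^\nu
=\tfrac12-\tfrac12(\kappa_1+\dots+\kappa_{j-1})-\kappa_j^\nu .
\end{equation}
At the centre of the cube, $\bar\lambda_j=(1-4^{-j})/3$.

\begin{lemma}\label{le:read}
Apply (\ref{pulse}) with $j\geq1$, and put
$\lambda=\max_{\nu\in J}\lambda_j^\nu$. Then $G_k(n+1,s)$ is negligible for
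$s\geq j$. Fix $y\geq1/8$ and $c>0$, and apply the threshold
$\Gamma(n+1)=\eps^{-y}$. Outside a negligible event,
\[
\sigma(n+2)=\sigma(0)\quad\text{if }\lambda\geq y+c,\qquad\qquad
\sigma(n+2)=0\quad\text{if }\lambda\leq y-c.
\]
\end{lemma}

\begin{proof}
Let $\varphi=(\sigma^*)^k$. By Lemma~\ref{le:recall} and
Lemma~\ref{le:resp}(a), the difference $G_k(n+1,s)-G_k[\varphi](s)$ is
negligible. Since $\varphi$ depends only on $\sigma(0),\dots,\sigma(j)$, the
first assertion follows.

The function $\varphi$ satisfies (\ref{phi}) with $t=j-1$. So $G_k(n+1,j-1)$
is given by (\ref{partial}), and it is $\gg1$. For $s<j-1$ we have
$G_k(n+1,s)\lesssim\eps^{-e_s}$. Inserting these estimates into
$B_k(n+1,u)=\sum_sG_k(n+1,s)B_k(s,u)$ gives
\[
B_k(n+1,0)\simeq\eps^{-\lambda},\qquad
B_k(n+1,u)\lesssim\eps^{e_0-\lambda}\quad(1\leq u\leq n).
\]
By (\ref{cube}), $1/5<\lambda<1/2$ and
$\lambda-e_0\leq1/12+(n+1)\delta<1/8$. By (\ref{cov}), the noise satisfies
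$r_k(n+1)\lesssim1+\eps^{e_0-\lambda}$. Therefore
\[
H_k(n+1)-\alpha B_k(n+1,0)\,\sigma^k(0)\ll\eps^{-1/8}.
\]
If $\sigma(0)=0$, the neuron is silenced. If $\sigma(0)=\nu\neq0$, then
$U_\nu\simeq U_\nu-U_{-\nu}\simeq\eps^{-\lambda}$, and comparison with
$\eps^{-y}$ finishes the proof.
\end{proof}

In limit (A) the two outcomes have $m,l\to1$ and $m,l\to0$ respectively. In
limit (B) one more step separates them.

\begin{lemma}\label{le:amp}
In limit (B) apply $\Gamma(n+2)=\eps^{3/4}$. If $\sigma(n+2)=\sigma(0)$
outside a negligible event, then $q(n+3)$ tends to a limit larger than $1/2$.
If $\sigma(n+2)=0$ outside a negligible event, then $q(n+3)\to0$. This also
holds in every truncation.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:resp}(a), all responses are $O(1/\eps)$ and the $G_k(n+2,s)$
are negligible. Hence $B_k(n+2,s)$ is negligible for $s<n+2$. The signal and
thermal fields are $\lesssim\eps$. In the second case the noise is negligible,
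and the threshold silences the neuron. In the first case
$r_k^2(n+2)=(1+o(1))\alpha\eps$, so the noise dominates the threshold. Then
$q(n+3)\to\Pb(b|z_1|+z_2>0)>1/2$.
\end{proof}

\section{Comparison between SNA and GFA}

\subsection{The first inexact time step}

\begin{theorem}\label{th:depth}
Fix $\alpha>0$ and $n\geq2$, and consider the approximation of depth $n$,
which is exact up to time $n+1$.
\begin{enumerate}
\item[(a)] In limit (A), at any $T>0$, there are thresholds for which
\[
m(n+2),\ l(n+2)\to1,\qquad\hat m(n+2),\ \hat l(n+2)\to0.
\]
\item[(b)] In limit (B), at any $a\in(0,1)$, there are thresholds for which
$\lim q(n+3)>1/2$ and $\hat q(n+3)\to0$.
\end{enumerate}
For $n=2$ these are statements about the SNA at times $4$ and $5$.
\end{theorem}

\begin{proof}
Take the centre of the cube, $j=1$, $J=\{+1,-1\}$ and $y=1/5$. Then
$\lambda=1/4$, and by Lemma~\ref{le:read} the true state at time $n+2$ is
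$\sigma(0)$ outside a negligible event.

The approximation has the same fields as the GFA up to time $n$, and hence
the same responses $G_k(n+1,s)$. It discards $G_k(n+1,0)$, and the remaining
entries are negligible by Lemma~\ref{le:read}. Its feedback at time $n+1$ is
therefore negligible, and its fields are $\lesssim1\ll\eps^{-1/5}$. So it
predicts $\sigma(n+2)=0$ outside a negligible event. This proves (a), and
Lemma~\ref{le:amp} gives (b).
\end{proof}

For the SNA the true sequence of states is: the pattern, a second sparse
state, a dense state, the second state again, and the pattern. The SNA follows
this sequence for three steps and then predicts a silent network. The last
threshold needs no fine tuning, since any $1/8\leq y<1/4$ will do.

\subsection{The fourth time step without external fields}

A large error at the fourth step also occurs for the free dynamics.

\begin{theorem}\label{th:free}
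Fix $T>0$. Let $\gamma_h=\gamma_\theta=0$, $\sigma(0)=\xi$ and $\alpha=1/a$.
As $a\to0$, the true overlap $m(4)$ tends to $1$, whereas the SNA value
$\hat m(4)$ tends to a limit smaller than $1/2$.
\end{theorem}

The calculation is given in Appendix~A.

\section{The number of order parameters}

Truncating the response is only one way of simplifying the dynamics. We now
allow arbitrary order parameters. Fix the model parameters and the initial
law. A \emph{description of dimension $d$ at time $t$} consists of
\begin{itemize}
\item a continuous map $\Theta$ from the external fields at times
$0,\dots,t-1$ to $\mathbb R^d$;
\item an arbitrary rule that predicts later values of $m,l,q$ from $\Theta$
and from the external fields at times $t,t+1,\dots$
\end{itemize}
Both may depend on $t$, on the model parameters and on the initial law. Every
recursion $x(s+1)=F_s(x(s),\gamma_h(s),\gamma_\theta(s))$ with continuous
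$F_s$ and $x(t)\in\mathbb R^d$ gives such a description. Taking $\Theta$ to be
the identity gives an exact description with $d=2t$, or with $d=t$ if only
thresholds are applied. The next two theorems show that these values cannot be
lowered.

\begin{theorem}\label{th:dim}
Fix $\alpha>0$ and $t\geq1$.
\begin{enumerate}
\item[(a)] In limit (A), at any $T>0$, every description of dimension $d<2t$
at time $t$ mispredicts $m(t+3)$ by at least $1/2-o(1)$ for some choice of
external fields. The $o(1)$ does not depend on the description.
\item[(b)] In limit (B), at any $a\in(0,1)$ and for sufficiently small $\eps$,
every description of dimension $d<t$ at time $t$ mispredicts $q(t+4)$ by more
than $1/4$ for some choice of thresholds.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:exact}
Fix $\alpha>0$.
\begin{enumerate}
\item[(a)] Fix $T>0$ and let $\sigma(0)=\xi$. For all but countably many
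$a\in(0,1)$, the smallest dimension of an exact description at time $t$ is
$2t$, for every $t\geq1$.
\item[(b)] Fix $a\in(0,1)$, let $\sigma(0)$ be $\xi$ diluted to activity
$q(0)\in(0,a)$, and allow only thresholds. For Lebesgue-almost every
$(T,q(0))$, the smallest dimension is $t$, for every $t\geq1$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{le:analytic}
For these initial laws, the path probabilities and the matrices $C_k,G_k$ of
the GFA are real-analytic functions of $a\in(0,1)$, of $T>0$, of the dilution
and of the fields $\Gamma_\pm(s)$.
\end{lemma}

\begin{proof}
Every path has positive probability, so $C_k$ and the covariance (\ref{cov})
are positive definite. Fix $\xi$ and a path, and take the quantities
$(U_\pm(s)-\Gamma_\pm(s))/(aT)$ as integration variables. The probability of
the path is then the integral of a fixed bounded function against a
non-degenerate Gaussian density. The same holds for its contribution to $G_k$,
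up to the factor $1/(aTb^{k-1})$. Such an integral is analytic in the mean and
the covariance, and these are analytic by induction on time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dim}]
Use the construction of Section~3 with $n=t+1$, and consider first limit (A).
The map (\ref{lambda}) from the $\kappa_j^\nu$ to the $\lambda_j^\nu$ is
triangular in $j$ and is a homeomorphism of $\mathbb R^{2t}$. The image of the
cube (\ref{cube}) therefore contains a cube
\[
Q=\{\lambda:\ |\lambda_j^\nu-\bar\lambda_j|\leq c\ \text{ for all }j,\nu\},
\]
with $c>0$ independent of $\eps$. Let $\Gamma^\lambda\in\mathbb R^{2t}$ be the
fields (\ref{write}) at times $0,\dots,t-1$. By Lemma~\ref{le:analytic} they
depend continuously on $\lambda\in Q$.

To each pair $(j,\nu)$ attach the following continuation: threshold $0$ at
time $t$, the pulse (\ref{pulse}) with $J=\{\nu\}$ at time $t+1$, and
threshold $\eps^{-\bar\lambda_j}$ at time $t+2$. None of these depends on
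$\lambda$. Let $\mu_j^\nu(\Gamma)$ be the overlap $m(t+3)$ produced by the
history $\Gamma\in\mathbb R^{2t}$ followed by this continuation. By
Lemma~\ref{le:read}, uniformly on the faces of $Q$,
\begin{equation}\label{faces}
\mu_j^\nu(\Gamma^\lambda)\to
\begin{cases}1&\text{if }\lambda_j^\nu=\bar\lambda_j+c,\\
0&\text{if }\lambda_j^\nu=\bar\lambda_j-c.\end{cases}
\end{equation}

The boundary of $Q$ is a centrally symmetric sphere of dimension $2t-1$. If
$d\leq2t-1$, the Borsuk-Ulam theorem gives antipodal boundary points
$\lambda,\lambda'$ with $\Theta(\Gamma^\lambda)=\Theta(\Gamma^{\lambda'})$.
They lie on opposite faces in some coordinate $(j,\nu)$. Under the
corresponding continuation, the description makes the same prediction for both
histories. By (\ref{faces}) the true overlaps differ by $1-o(1)$. This proves
(a).

For (b), use the $t$-dimensional cube with $\kappa_j^+=\kappa_j^-$, take
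$J=\{+1,-1\}$, and append the threshold of Lemma~\ref{le:amp}. Let $\mu_j$ be
the resulting value of $q(t+4)$. Its limits on opposite faces are $0$ and a
number larger than $1/2$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Fix $t$ and one sufficiently small $\eps$ in limit (A). Consider the smooth
map $\mu=(\mu_j^\nu):\mathbb R^{2t}\to\mathbb R^{2t}$. By (\ref{faces}) and
the Poincar\'e-Miranda theorem, its image contains $[1/4,1/2]^{2t}$. By Sard's
theorem its Jacobian determinant is non-zero at some point $\Gamma^0$.

Keep $\Gamma^0$ and the $2t$ continuations fixed as lists of numbers, and let
$a$ vary. By Lemma~\ref{le:analytic} the determinant is analytic in
$a\in(0,1)$. It is not identically zero, so it has at most countably many
zeros. At every other $a$, the map $\mu$ is injective on a ball around
$\Gamma^0$. In an exact description $\mu$ is a function of $\Theta$, so
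$\Theta$ is injective on this ball. The Borsuk-Ulam theorem then forces
$d\geq2t$. Taking the union of the exceptional sets over $t$ proves (a).

For (b), start from limit (B) and vary $(T,q(0))$ instead. A real-analytic
function on a connected open set that is not identically zero vanishes only on
a null set.
\end{proof}

\section{Concluding remarks}

The agreement between the SNA and the GFA over three time steps cannot be
extended to a fourth, even approximately, uniformly in the model parameters.
When thresholds are allowed, each further step of memory gains exactly one
step of validity. The absence of a closed-form solution is also a property of
the network itself. Under the conditions of Theorems~\ref{th:dim} and
\ref{th:exact}, no continuous set of order parameters is smaller than the list
of applied fields.

These are worst-case statements, and they are compatible with the good
numerical agreement found in \cite{BBSV} for uniform patterns without fields.
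The pulses diverge as $\eps\to0$, and $\eps$ must be very small when $n$ is
large. Theorem~\ref{th:free} needs no fields, but it needs a large loading.
The recall in Theorem~\ref{th:rewind} is produced by feedback and not by the
Hebbian signal, so it says nothing about the storage capacity. We have not
determined whether the dimension needed for a fixed positive tolerance grows
without bound when $a$ and $T$ are both fixed.

\appendix

\section{The first four time steps without external fields}

We prove Theorem~\ref{th:free}. Let $\phi$ and $\Phi$ be the standard normal
density and distribution function, and put
$g(v)=\sgn(v_1){\bf1}[|v_1|+v_2>0]$. For a standard Gaussian vector
$z\in\mathbb R^2$ define
\[
\mathcal M(v)=\E\,g(z+v),\qquad\mathcal Q(v)=\E\,g^2(z+v),\qquad
\mathcal D_k(v)=\E[z_kg^k(z+v)].
\]
With $v_\pm=(v_2\pm v_1)/\sqrt2$, direct integration gives
\begin{align*}
\mathcal M(v)&=\int_0^\infty[\phi(x-v_1)-\phi(x+v_1)]\,\Phi(x+v_2)\,dx,\\
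\mathcal Q(v)&=1-\Phi(-v_+)\Phi(-v_-),\\
\mathcal D_2(v)&=[\phi(v_+)\Phi(-v_-)+\phi(v_-)\Phi(-v_+)]/\sqrt2,\\
\mathcal D_1(v)&=\mathcal D_2(v)+2\phi(v_1)\Phi(v_2).
\end{align*}
Write $z_k(t)=Z_k(t)/r_k(t)$. Identities between states below hold with
probability tending to one, conditionally on the stated value of $\xi$. The
thermal fields vanish in the limit, and $b\to1$.

\paragraph{First time step.}
Since $\alpha a=1$, we have $r_k(0)=1$. For $\xi=0$, which has probability
$1-a$, the new state is $\sigma(1)=g(z(0))$. Hence $q(1)\to3/4$, and
$\chi_k(0)\to\mathcal D_k(0)>0$ by Lemma~\ref{le:resp}(c).

\paragraph{Second time step.}
The norm of $\sigma^k(0)$ in $L^2$ is $\sqrt a$, so (\ref{cov}) gives
$a\,r_k^2(1)\to3/4$. For $\xi=0$ we have $\sigma(2)=g(z(1))$. Hence
$q(2)\to3/4$ and, because $G_k(2,0)=0$, also
$\chi_k(1)r_k(1)\to\mathcal D_k(0)$. For $\xi\neq0$ the feedback
$\alpha\chi_k(0)\xi^k$ is of order $1/a$ and dominates the noise, so
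$\sigma(2)=\xi$.

\paragraph{Third time step.}
Now $\chi_k(1)=O(\sqrt a)$, so $a\,r_k^2(2)\to3/4$. Also
$\E[Z_k(0)Z_k(2)]=O(1)$, so $z(0)$ and $z(2)$ are asymptotically independent.
For $\xi=0$,
\[
H_k(2)/r_k(2)=z_k(2)+c_k\sigma^k(1)+o(1),\qquad c_k=\tfrac43\mathcal D_k(0).
\]
We have $G_k(3,1)=0$, and $G_k(3,0)=O(1)$ by Lemma~\ref{le:resp}(b). Applying
Lemma~\ref{le:resp}(c) with $u=2$ and then with $u=0$, we obtain
\begin{gather*}
q(3)\to q_*=\tfrac3{16}+\tfrac34\mathcal Q(c),\qquad
\chi_k(2)r_k(2)\to d_k=\tfrac14\mathcal D_k(0)+\tfrac34\mathcal D_k(c),\\
G_1(3,0)\to\mathcal D_1(0)\mathcal M(c)>0,\qquad
G_2(3,0)\to\mathcal D_2(0)\big(\mathcal Q(c)-\tfrac34\big)>0.
\end{gather*}

\paragraph{Fourth time step.}
In both methods $a\,r_k^2(3)\to q_*$. For $\xi\neq0$ the SNA gives
\[
H_k(3)/r_k(3)=z_k(3)+v_k\xi^k+o(1),\qquad v_k=d_k\big/\sqrt{3q_*/4},
\]
since the terms containing $\chi_k(2)\chi_k(1)$ contribute $O(\sqrt a)$. Thus
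$\hat m(4)\to\mathcal M(v)$. The GFA has the additional term
$\alpha G_k(3,0)\xi^k/r_k(3)$, whose coefficient tends to $+\infty$ for both
values of $k$. Hence $\sigma(4)=\xi$ for $\xi\neq0$, and $m(4)\to1$.

It remains to bound $\mathcal M(v)$. To three decimals, the formulas above
give
\begin{gather*}
\mathcal D(0)=(0.681,0.282),\qquad c=(0.908,0.376),\qquad\mathcal Q(c)=0.882,\\
\mathcal D(c)=(0.510,0.169),\qquad q_*=0.849,\qquad v=(0.693,0.247).
\end{gather*}
The positive weight $\phi(x-v_1)-\phi(x+v_1)$ has total mass
$2\Phi(v_1)-1<0.513$. More than $0.17$ of this mass lies in $[0,1]$, where
$\Phi(x+v_2)<0.9$. Therefore $\mathcal M(v)<0.513-0.017<1/2$. \qed

\section{The thermodynamic limit}

We prove Proposition~\ref{pr:limit}. The couplings are built from two matrices
that are uncorrelated but dependent, so we include the argument. It follows
the moment and polynomial approximation methods of \cite{BLM,WZF}.

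\paragraph{Reduction.}
The variables $X_1=\xi/\sqrt a$ and $X_2=(\xi^2-a)/\sqrt{ab}$ are bounded,
centred and orthonormal. Let $A_k$ be the $N\times(p-1)$ matrix with entries
$X_k(\xi_i^\mu)/\sqrt N$, $\mu\geq2$. The vector of local fields is
\[
H_k(t)=V_k(t)+A_kA_k^\top\sigma^k(t)-D_k\sigma^k(t).
\]
Here $V_k$ contains the overlaps of the finite system, and the diagonal matrix
$D_k$ tends to $\alpha I$ in norm, in probability. With probability tending to
one the norms $\|A_k\|$ are bounded.

Realize each update with a fresh uniform variable $\omega_i(t)$, by dividing
the unit interval into three parts. Since $T>0$, the dividing points are
Lipschitz in the fields. One time step is therefore stable, in probability, in
the norm $\|x\|_N^2=N^{-1}\sum_ix_i^2$. By induction on $t$ it suffices to
treat the iteration in which $D_k=\alpha I$ and the overlaps in $V_k$ are
replaced by their GFA values.

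\paragraph{Gaussian matrices.}
Call a \emph{program} a finite sequence of coordinatewise maps and of
multiplications by $A_k$ or $A_k^\top$, applied to the bounded i.i.d.\ site
data $(\xi_i,\sigma_i(0),\omega_i)$. Suppose first that $A_1,A_2$ are
independent, with i.i.d.\ $\mathcal N(0,1/N)$ entries. We use the master
theorem of \cite[Theorem~2.10, with Appendix~F for unequal dimensions]{Y}. If
all maps are polynomially bounded, then empirical averages of polynomially
bounded functions converge almost surely. For each matrix $A$, the limit
variables of $Ay$ and $A^\top x$ are
\begin{equation}\label{master}
Z_y+\alpha\sum_xx\,\E\frac{\partial y}{\partial W_x}\qquad\text{and}\qquad
W_x+\sum_yy\,\E\frac{\partial x}{\partial Z_y}.
\end{equation}
The sums run over earlier products with the same matrix, and expected
derivatives are defined by Gaussian integration by parts. The centred Gaussian
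families $Z$ and $W$ have covariances $\alpha\E[yy']$ and $\E[xx']$. They are
independent of each other, of the families of the other matrix, and of the
site data.

In our iteration, the limit $Y_k(t)$ of $A_k^\top\sigma^k(t)$ thus satisfies
$Y_k=W_k+G_kY_k$, where $W_k$ has covariance $C_k$. Hence $Y_k=B_kW_k$. The
limit of $A_kA_k^\top\sigma^k(t)$ is
$Z_k(t)+\alpha\sum_{s\leq t}B_k(t,s)\sigma^k(s)$, where $Z_k$ has covariance
(\ref{cov}). Subtracting $\alpha\sigma^k(t)$ gives (\ref{field}).

\paragraph{Polynomial programs.}
Suppose that all maps in a program are polynomials. An empirical moment is
then a finite linear combination of terms indexed by bipartite trees. Each
term is $N^{-1}$ times a sum over labellings of the vertices, with one matrix
entry for each edge and bounded independent weights at the sites.

Take a tree with $e$ edges, and group its labellings according to which labels
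coincide. A group with $v$ distinct labels contributes $O(N^{v-1-e/2})$ to the
expectation. The contribution vanishes unless every position $(i,\mu)$ that
occurs does so at least twice. In that case connectedness gives $v\leq e/2+1$,
and equality requires every position to occur exactly twice. The limit
therefore depends on the entries only through $\E[X_kX_{k'}]=\delta_{kk'}$.

For the variance, apply the same count to two copies of the tree. Labellings
without a common label are independent, and the others contribute $O(1/N)$. So
empirical moments converge in probability to the same constants as for
Gaussian matrices.

\paragraph{Approximation.}
We show by induction on $t$ that one polynomial program approximates the
vectors $\sigma^k(0),\dots,\sigma^k(t)$ to any given accuracy in
$\|\cdot\|_N$, with probability tending to one, in both ensembles. Given such
an approximation up to time $t$, the bound on $\|A_k\|$ gives a polynomial
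approximation $\tilde H$ of $H(t)$. Let $\tilde\sigma$ be the state obtained
from $\tilde H$ and $\omega(t)$. It is close to $\sigma(t+1)$.

From each product $Ay$ in the polynomial program subtract the sum in
(\ref{master}), with its deterministic coefficients. Call the resulting
vectors $\zeta$. Then $\tilde H$ is a coordinatewise polynomial in $\zeta$ and
the site data. By the previous step, the empirical law of $\zeta$ and the site
data converges with all moments, in both ensembles, to the law of a Gaussian
vector together with independent bounded variables. This law is determined by
its moments, and polynomials are dense in its $L^2$ space.

The function $\tilde\sigma^k$ is bounded and almost surely continuous under
this law. So there is a polynomial $P_k$ for which the common limit of
$\|\tilde\sigma^k-P_k\|_N$ is as small as we wish. This completes the
induction. The two ensembles therefore have the same limiting path
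distribution. \qed

\end{document}
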